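# The Price of Many Classes in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system labels items by buying several noisy answers for each. We determine how many it must buy when there are $K$ equally likely classes, every worker has an unknown confusion matrix, and no worker answers more than $r$ tasks. Let $q$ be the quality of the crowd and let $\varepsilon\le 1/(8K)$ be the target error. Up to absolute constants, the minimax number of answers per task for non-adaptive systems is
$$\left[\frac1q+\frac{K^2}{rq^2}\Big(1+\frac{K^2}{K+r}\Big)\right]\log\frac1\varepsilon .$$
For adaptive systems, whenever $\log(1/\varepsilon)=O(\sqrt K)$, it is
$$\frac1q\log\frac1\varepsilon+\frac{K^2}{rq^2}\Big(1+\frac Kr\Big).$$
Our schemes need no gold answers and no rank assumption. Our lower bounds cover every allocation and inference algorithm of the respective kind.

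It follows that a non-adaptive system can attain the binary rate $q^{-1}\log(1/\varepsilon)$ exactly when $r=\Omega(K^2/q)$. It also follows that adaptivity, which saves only a constant factor for binary tasks, can save a factor of order $K\log(1/\varepsilon)$. Finally, we show that the earlier multi-class guarantee of Karger, Oh and Shah is false for general confusion matrices. Our results replace it.

**Keywords:** Crowdsourcing, Dawid–Skene model, minimax bounds, adaptive design

## 1. INTRODUCTION

We study the cost of reliable labels when there are many classes and each worker is seen only briefly. Two situations motivate the question.

**Scenario One.** Anonymous volunteers sort wildlife photographs into hundreds of species. Each labels a few dozen photographs and leaves, and each mixes up similar species in her own way.

**Scenario Two.** Temporary staff assign diagnostic codes to medical records. The hospital can hand out all batches at once, or it can wait for early answers before composing later batches. It wants to know whether waiting is worthwhile.

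In both cases a worker is described by about $K^2$ parameters but supplies far fewer answers. Her confusion matrix cannot be estimated, yet her answers must be used.

**Model and problem formulation.** We use the model of Dawid and Skene [4] in the form given in [10]. There are $n$ tasks, whose labels $t_i$ are independent and uniform on $[K]=\{1,\dots,K\}$. Each worker independently draws a $K\times K$ stochastic matrix $\pi$ from a distribution $\mathcal D$, called the *crowd*. She receives one batch of at most $r$ distinct tasks and answers them independently, using row $\pi_k$ on a task with label $k$. We call $r$ the *workload*.

A scheme is *non-adaptive* if it chooses all batches before seeing any answer. It is *adaptive* if each batch may depend on the answers to earlier batches. Its *redundancy* is the expected total number of answers divided by $n$. Its error is
$$P_{\mathsf{err}}=\frac1n\sum_{i=1}^n\mathbb P(\hat t_i\ne t_i).$$

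Define the *quality* of a crowd as
$$q(\mathcal D)=\min_{k\ne k'}\mathbb E\big[d_{\rm TV}(\pi_k,\pi_{k'})^2\big]. \tag{1}$$
For $K=2$, and for the spammer-hammer model, this is the quality parameter of [10].

Some assumption must tie the answers to the names of the classes. Let $\bar\pi=\mathbb E\pi$. We call the crowd *oriented* if
$$\sum_k\bar\pi_{kk}>\sum_k\bar\pi_{k\sigma(k)}\quad\text{for every permutation }\sigma\ne\mathrm{id}.$$
In words, every renaming of the answers makes the crowd less accurate on average.

Let $\gamma_{\rm na}$ be the infimum of the $\gamma$ with the following property. Some non-adaptive scheme, knowing only $n,K,r,q,\varepsilon$, has redundancy at most $\gamma$ and error at most $\varepsilon$ on every oriented crowd of quality at least $q$, for all $n\ge N(\mathcal D,r,q,\varepsilon)$. Define $\gamma_{\rm ad}$ in the same way for adaptive schemes. Throughout,
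$$K\ge2,\qquad r\ge2,\qquad 0<q\le\tfrac12,\qquad 0<\varepsilon\le\tfrac1{8K},\qquad L=\log(1/\varepsilon).$$
In particular $\log(K/\varepsilon)\le2L$. The constants $c,C$, and those hidden in $O,\Omega,\Theta$, are absolute.

**Prior work.** Ghosh, Kale and McAfee [8] and Karger, Oh and Shah [11] gave guarantees for binary tasks with symmetric errors. The latter showed that, with a large enough workload, the minimax redundancy is $\Theta(L/q)$ with or without adaptivity. Ok et al. [15] proved optimality results for belief propagation on binary tasks, and noted that their analysis does not extend to more classes. Khetan and Oh [12] showed that adaptivity helps when binary tasks differ in difficulty. Our model has no difficulty parameter.

For $K$ classes, Zhang et al. [17] analyzed a spectral method followed by EM, and Gao, Lu and Zhou [6] found the exact error exponent. These results require the confusion matrices to be known, or each worker to answer enough tasks for her matrix to be estimated.

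The closest work is that of Karger, Oh and Shah [10], who posed the multi-class trade-off studied here. For each threshold $1\le k<K$ they set
$$p_k^+=\mathbb P(\text{answer}>k\mid t>k,\pi),\qquad p_k^-=\mathbb P(\text{answer}\le k\mid t\le k,\pi),$$
and they measure quality by $q_{\rm thr}=\min_k\mathbb E(p_k^++p_k^--1)^2$. Assuming $p_k^++p_k^-\ge1$, they state that workload $O(K/q_{\rm thr})$ and redundancy $O((K/q_{\rm thr})\log(K/\varepsilon))$ suffice. Proposition 2.3 shows that this fails in general. Their lower bound is the binary one, which involves neither $K$ nor $r$.

We borrow several ideas. Classification from small training samples over a large alphabet is studied in [1, 7, 9]. There a single pair of distributions produces all the data, whereas here every worker brings a new pair and only one test symbol. Hiding informative rare symbols behind common heavy ones is a device from closeness testing [2]. Our adaptive scheme uses a noisy knockout tournament [5], the guess-and-confirm principle of sequential design [3], and a statistical version of the witness-set counting argument of Kushilevitz et al. [13].

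**Summary of results.** Define
$$\varphi(s)=\frac Ks\Big(1+\frac K{1+s}\Big),\qquad \Phi=\frac{K^2}r\Big(1+\frac{K^2}{K+r}\Big),\qquad \Psi=\frac{K^2}r\Big(1+\frac Kr\Big).$$
We prove that $\gamma_{\rm na}=\Theta\big((1/q+\Phi/q^2)L\big)$ for all admissible parameters. We also prove that $\gamma_{\rm ad}=\Theta(L/q+\Psi/q^2)$ when $L=O(\sqrt K)$, a range that includes every polynomially small error. For still smaller errors, our adaptive bounds can differ by a factor of up to $O(\sqrt K)$.

The two formulas have a common origin. If each worker is observed on about $s$ examples of each of two classes, then about $1/q+\varphi(s)/q^2$ workers are needed to decide between those classes. A non-adaptive scheme cannot choose the classes in a batch, so $s\approx r/K$, and $\varphi(r/K)=\Phi$. An adaptive scheme can devote a whole batch to one comparison, but must make about $K$ comparisons, and $K\varphi(r)=\Theta(\Psi)$.

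## 2. MAIN RESULT

We describe the two schemes and then state their guarantees and the matching lower bounds.

### 2.1 Task allocation

Call the first $b=\lceil n^{1/4}\rceil$ tasks *anchors* and the others *targets*. Give each anchor, on its own, to $b$ workers. These answers are used to estimate the anchors' labels.

Let $g=\lfloor r/2\rfloor$. For $S\subseteq[K]$ with $|S|\ge2$, an *$S$-batch* consists of up to $r-g$ targets and $g$ anchors. The anchors are drawn afresh, without replacement, from those whose estimated label lies in $S$. Each target in the batch obtains an *$S$-view*: the estimated labels of the anchors, the worker's answers to the anchors, and her answer to that target.

For calibration, we post $b$ further $S$-batches for each anchor and each set $S$ in use. In these batches that anchor is excluded from the draw and acts as the only target. Let $\hat P_{S,j}$ be the empirical law of the calibration $S$-views whose target has estimated label $j$.

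The rules below request views for each target, one at a time. We run them on all targets in parallel. At each step, targets that request the same $S$ are packed into $S$-batches.

The non-adaptive rule requests a fixed number of $[K]$-views. Forming a $[K]$-batch requires no labels, so all its batches, including those for calibration, can be posted at once.

### 2.2 Inference algorithm

**Labeling the anchors.** Join two anchors if the empirical distributions of their first $b$ answers differ by at most $b^{-1/3}$ in every coordinate. If this does not give $K$ connected components, each with more than $g$ members, output arbitrary labels. Otherwise assign distinct names to the components by maximum-weight matching. The weight of name $k$ for a component is the fraction of its answers equal to $k$.

**Duels.** In a view, let $N_k$ be the number of anchors labeled $k$ that received the *same answer as the target*. For distinct $k,k'\in S$, define
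$$f_{kk'}=\frac{N_k-N_{k'}}{N_k+N_{k'}},\qquad\text{with }0/0=0. \tag{2}$$
A *duel* between $k$ and $k'$ averages $f_{kk'}$ over
$$\ell(S)=\left\lceil40\Big(\frac1q+\frac{4\varphi(g/|S|)}{q^2}\Big)\right\rceil$$
fresh $S$-views. The winner is the class $j\in\{k,k'\}$ for which the mean of $f_{kk'}$ under $\hat P_{S,j}$ is closer to this average. Ties go to the smaller class.

A *$\delta$-match* repeats the duel $R$ times and takes the majority, where $R$ is the least odd integer with $R\ge4\log(1/\delta)$. Duels of different pairs that are played at the same time with the same $S$ share their views.

**The non-adaptive rule.** Play an $\varepsilon/(2K)$-match between every two classes, with $S=[K]$. Output the class that wins all its matches, or an arbitrary class if none does.

**The adaptive rule.** Put $w=\Psi/(Kq^2)$ and $M=2\lceil r/K\rceil$. Given $U\subseteq[K]$, cut it in increasing order into *blocks* of size $M$, the last possibly smaller. The *$U$-duel* between $k,k'\in U$ is the duel whose set $S$ is the union of their blocks.

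The procedure $\mathrm{Search}(\delta)$ starts with $U=[K]$ and always uses $U$-duels.

1. While $|U|>\max\{1,1/(qw)\}$, pair off the classes within each block. At most one class is left unpaired. In round $i=1,2,\dots$, each pair plays a $\delta2^{-i-1}$-match, and the losers are removed from $U$.
2. Play a $\delta/(2K)$-match between every two remaining classes. Return the class that wins all its matches, or an arbitrary class if none does.

We next prepare cheap confirmation tests. For $k\in T\subseteq[K]$, let $C(k,T)$ be the set of labels $j$ with the following property: when views are drawn from $\hat P_{\cdot,j}$, each $T$-duel involving $k$ is won by $k$ with probability greater than $1/2$. A duel has exactly one winner, so the sets $C(k,T)$, $k\in T$, are disjoint.

While at least $\lceil\sqrt K\rceil$ classes are unmarked, let $T$ consist of $\lceil\sqrt K\rceil$ of them. By disjointness, some $k\in T$ has $|C(k,T)|\le\sqrt K$. Mark this $k$, and set $T_k=T$ and $C_k=C(k,T)\cup\{k\}$. At the end, fewer than $\sqrt K$ classes are unmarked.

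For a marked $k$, the procedure $\mathrm{Verify}(k)$ plays every $T_k$-duel and every $C_k$-duel involving $k$, each $\lceil13\log(8K/\varepsilon)\rceil$ times. It accepts if $k$ wins at least 70% of the repetitions of each duel.

The adaptive rule makes up to $\lceil\log_2K\rceil$ attempts. An attempt computes $k=\mathrm{Search}(1/4)$, and outputs $k$ if it is marked and $\mathrm{Verify}(k)$ accepts. If every attempt fails, the rule outputs $\mathrm{Search}(\varepsilon/4)$.

### 2.3 Performance

**THEOREM 2.1.** *The non-adaptive minimax redundancy satisfies*
$$c\Big(\frac1q+\frac\Phi{q^2}\Big)L\;\le\;\gamma_{\rm na}\;\le\;C\Big(\frac1q+\frac\Phi{q^2}\Big)L .$$

**THEOREM 2.2.** *The adaptive minimax redundancy satisfies*
$$c\left[\frac Lq+\frac\Psi{q^2}\Big(1+\frac LK\Big)\right]\;\le\;\gamma_{\rm ad}\;\le\;C\left[\frac Lq+\frac\Psi{q^2}\Big(1+\frac L{\sqrt K}\Big)\right].$$
*The two sides have the same order if $L=O(\sqrt K)$, if $K=O(1)$, or if $r\ge K^{3/2}/q$.*

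**Optimality.** The schemes above attain the upper bounds. The lower bounds hold for every $n$, even for a scheme that knows $\mathcal D$ and has unlimited computation. The table gives the resulting orders, with $L=O(\sqrt K)$ in the last column.

| Workload | Non-adaptive | Adaptive |
|---|---|---|
| $2\le r\le K$ | $K^3L/(rq^2)$ | $K^3/(r^2q^2)$ |
| $K\le r\le K^2$ | $K^4L/(r^2q^2)$ | $K^2/(rq^2)+L/q$ |
| $K^2\le r\le K^2/q$ | $K^2L/(rq^2)$ | $K^2/(rq^2)+L/q$ |
| $r\ge K^2/q$ | $L/q$ | $L/q$ |

**Comparison with the earlier guarantee.** Part (a) of the next result contradicts Theorems 2.1 and 2.2 of [10]. Part (b) shows that requiring well-separated classes does not rescue the second of them.

**PROPOSITION 2.3.** *The following crowds exist, with $p_k^++p_k^-\ge1$ for every worker and threshold.*

*(a) For $K=3$, a crowd with $q_{\rm thr}=1/16$ on which every scheme has error at least $1/3$.*

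*(b) For $K\ge52$, $q\le1/200$ and any $r$, a crowd with quality at least $q$ and $q_{\rm thr}\ge1/25$ on which every non-adaptive scheme with error at most $\varepsilon$ has redundancy at least $c\Phi L/q^2$. On every task, every worker in this crowd gives the correct answer with probability at least $0.45$, and more often than any other answer.*

For $q=1/200$ and $r=O(K)$, part (b) requires redundancy $\Omega(K^2L)$, where [10] asserts $O(KL)$. The proof in [10] treats the thresholded answers to a task as independent given its *thresholded* label. In general they are independent only given its full label. This issue does not arise for $K=2$ or in the spammer-hammer model.

**Running time of algorithm.** Each view is processed with $O(K^2+r)$ arithmetic operations. The non-adaptive rule needs only the empirical means of the scores (2) from calibration, so it runs in polynomial time. The adaptive rule has a one-time preparation cost that may be exponential in $K$ and $r$. We have not optimized the threshold $N$.

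**Operational implications.** Long batches are valuable: for $K\le r\le K^2$, the non-adaptive cost falls as $1/r^2$. When batches must be short, adaptivity is valuable. At $r=K$ and $L=O(\sqrt K)$ it lowers the cost from $\Theta(K^2L/q^2)$ to $\Theta(K/q^2)$, although no worker is ever reused. For bounded $K$, or for $r\ge K^2/q$, it saves only a constant factor.

## 3. PROOF OF MAIN RESULTS

We first derive the theorems from four lemmas, and then prove the lemmas and the proposition. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. Note that $\Psi\le\Phi\le K^3$ and $g\ge r/3$.

### 3.1 Proof of Theorem 2.1

**Upper bound.** Let $P_{S,j}$ be the law of a view in which the anchor labels are correct, independent and uniform on $S$, and the target has label $j$.

**LEMMA 3.1.** *Let $q(\mathcal D)\ge q$, let $k,k'\in S$ be distinct, and put $s=g/|S|$ and $f=f_{kk'}$. Write $\mathbb E_j$ for expectation under $P_{S,j}$, and set*
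$$\mu=\mathbb E_kf-\mathbb E_{k'}f,\qquad V=\mathbb E_kf^2+\mathbb E_{k'}f^2 .$$
*Then $\mu>0$ and $V/\mu^2<1/q+4\varphi(s)/q^2$.*

The *ideal experiment* for a family $\hat P$ has one target with a uniform label $t$. Each requested $S$-view is drawn independently from $\hat P_{S,t}$.

**LEMMA 3.2.** *Let $\mathcal D$ be oriented. Consider a rule whose number of views is bounded independently of $n$ and $\hat P$. Suppose that, for all $\hat P$ in a neighborhood of $P$, it has error at most $\varepsilon/2$ and uses at most $\Lambda$ views in expectation in the ideal experiment. Then, for all large $n$, the resulting scheme has error at most $\varepsilon$ and redundancy at most $2\Lambda+1$.*

Views take finitely many values and the inequalities of Lemma 3.1 are strict. They therefore hold for all $\hat P$ near $P$. Fix such a $\hat P$ and work in its ideal experiment.

By Chebyshev's inequality, the true label loses a duel with probability at most $4V/(\ell(S)\mu^2)\le1/10$. By Hoeffding's inequality, it loses a $\delta$-match with probability at most $e^{-0.32R}\le\delta$.

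The non-adaptive rule thus errs with probability at most $\varepsilon/2$. It uses $O(\ell([K])L)$ views, and $\varphi(g/K)\le9\varphi(r/K)=9\Phi$. Lemma 3.2 gives the upper bound.

**Lower bound.** Let $z$ be a list of at most $r-1$ labels. Let $Y$ be one worker's answers to tasks with these labels, and define
$$\nu_k=\mathbb E[\pi_k\mid Y],\qquad \kappa(z;k,k')=\mathbb E\,D(\nu_k\|\nu_{k'}).$$
Thus $\kappa(z;k,k')$ is the divergence between the laws of all her answers when one more task, with label $k$ or $k'$ respectively, is added to the batch.

Call classes $2j-1$ and $2j$ *partners*. If $K$ is odd, class $K$ has no partner.

**LEMMA 3.3.** *Suppose a scheme has error at most $\varepsilon$ and redundancy $\gamma$ on $\mathcal D$.*

*(a) If $\kappa(z;k,k')\le\kappa_*$ for all $z$ and all ordered pairs of partners, then $\gamma\ge L/(5\kappa_*)$. For a non-adaptive scheme, it suffices that this bound hold on average over a uniformly random $z$ of each length.*

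*(b) Suppose each worker has an additional random row $\pi_0$, for a fictitious label $0$, and $K^{-1}\sum_{k=1}^K\kappa(z;0,k)\le\kappa_*$ for all $z$. Then $\gamma\ge1/(64\kappa_*)$.*

First consider the following crowd. With probability $q/0.64$, a worker reports the true class with probability $0.9$ and its partner otherwise, and is always right on a class without a partner. All other workers answer uniformly. This crowd is oriented and has quality $q$. By convexity, partners satisfy $\kappa\le(q/0.64)\cdot0.8\log9\le3q$. Hence
$$\gamma_{\rm na}\ge\gamma_{\rm ad}\ge L/(15q). \tag{3}$$

If $q>1/300$ and $K<50$, then $\Phi/q^2$ and $\Psi/q^2$ are bounded, and (3) proves the lower bounds of both theorems. We exclude this case from now on. Set
$$\beta=\begin{cases}1/(300q),&q\le1/300,\\ 1/100,&q>1/300.\end{cases}$$
Then $\beta\ge1/100$ and $1/\beta=O(q)$.

A *masked crowd* is specified by a number $h\in[1,K]$ and a partition of the classes into groups. A worker draws independent Dirichlet vectors
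$$\eta_G\sim\mathrm{Dir}(h/K,\dots,h/K),\qquad\zeta_k\sim\mathrm{Dir}(\beta,\dots,\beta),$$
one for each group $G$ and one for each class $k$. Her rows are
$$\pi_k=0.1\,\eta_G+0.9\,\zeta_k\qquad(k\in G). \tag{4}$$
Repeated answers caused by $\zeta_k$ are evidence that two tasks share a class. The mask $\eta_G$ hides this evidence among repetitions that are common to the whole group.

**LEMMA 3.4.** *A masked crowd has quality at least $1.2q$. Let $k\ne k'$ lie in the same group. Suppose $u$ entries of $z$ lie in $\{k,k'\}$ and $m$ entries lie in that group. Then*
$$\kappa(z;k,k')\le Cq^2\,\frac uK\,\min\Big\{1,\ \frac hK\Big(1+\frac mh\Big)^3\Big\}. \tag{5}$$

The mean matrix of a masked crowd is constant. To orient it, we replace each worker, with probability $\tau=q^2/K^4$, by one with matrix $\frac12\mathbf I+\frac1{2K}\mathbf 1\mathbf 1^T$. The quality remains at least $q$. By convexity, each bound on $\kappa$ grows by at most
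$$\tau\log(2K)\le q^2/K^3\le q^2/\Phi\le q^2/\Psi. \tag{6}$$

Now let the groups be the pairs of partners, with a singleton if $K$ is odd. Take $h=\min\{K,1+r/K\}$. For a uniform $z$, the count $m=u$ is binomial with mean at most $\lambda=2r/K$. The first bound in (5) therefore has mean $O(q^2r/K^2)$.

Suppose $K+r\le K^2$, so that $h=1+r/K$. Since
$$\mathbb Eu^4\le\lambda^4+6\lambda^3+7\lambda^2+\lambda=O(\lambda h^3),$$
the second bound in (5) has mean $O(q^2\lambda h/K^2)$. In all cases, then,
$$\mathbb E_z\,\kappa(z;k,k')\le Cq^2\frac r{K^2}\min\Big\{1,\frac{K+r}{K^2}\Big\}=O(q^2/\Phi).$$
By (6) and Lemma 3.3(a), $\gamma_{\rm na}\ge c\Phi L/q^2$. Together with (3), this proves the theorem. ∎

### 3.2 Proof of Theorem 2.2

**Upper bound.** We again work in the ideal experiment for $\hat P$ near $P$.

Every set $S$ used in a $U$-duel has $|S|\le2M\le4(1+r/K)$. With $s=g/|S|$, this gives
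$$K/s\le3|S|K/r\le12(1+K/r).$$
Hence $\varphi(s)\le39|S|\Psi/K$ and $\ell(S)=O(1/q+|S|w)$. Note also that $Mw\ge1/q$.

The set $U$ has at most $1+|U|/M$ blocks. One set $S$ per block suffices to play all duels inside blocks. One set per block also suffices to play all $U$-duels involving a fixed class. Each such $S$ has at most $\min\{|U|,2M\}$ elements. So either collection of duels can be played once using
$$O(1/q+|U|w)\ \text{ views}. \tag{7}$$

*Search.* The true label plays at most one match in each round of step 1, and at most $K$ matches in step 2. So $\mathrm{Search}(\delta)$ errs with probability at most $\delta$.

In round $i$ we have $1/(qw)<|U|\le K(2/3)^{i-1}$. By (7), this round uses $O\big(Kw(2/3)^i(i+\log(1/\delta))\big)$ views. In step 2, either $|U|=1$ or $|U|w\le1/q$. For $\delta\le1/4$, the total is
$$O\big(Kw\log(1/\delta)+q^{-1}\log(K/\delta)\big). \tag{8}$$

*Verification.* By (7), $\mathrm{Verify}(k)$ uses $O((1/q+\sqrt Kw)L)$ views. By Hoeffding's inequality, an observed winning frequency deviates from its mean by $0.2$ or more in a given direction with probability at most $\varepsilon/(8K)$.

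If $t=k$, each of at most $2K$ duels is won with probability at least $0.9$. So $k$ is accepted with probability at least $3/4$.

If $t\ne k$, there are two cases. If $t\notin C_k$, then $k$ wins some $T_k$-duel with probability at most $1/2$. If $t\in C_k$, then $k$ wins its $C_k$-duel against $t$ with probability at most $0.1$. In both cases $k$ is accepted with probability at most $\varepsilon/(8K)$.

*The complete rule.* Its error is at most
$$\lceil\log_2K\rceil\frac{\varepsilon}{8K}+\frac\varepsilon4\le\frac\varepsilon2.$$
The true label is unmarked with probability less than $K^{-1/2}$. If it is marked, each attempt produces an output with probability at least $(3/4)^2>1/2$. The expected number of attempts is therefore at most $2+K^{-1/2}\lceil\log_2K\rceil=O(1)$. The final search is needed with probability at most $K^{-1/2}+K^{-1}$.

By (8), the expected number of views is
$$O\big(Kw+(1/q+\sqrt Kw)L\big)+O\big(K^{-1/2}(KwL+L/q)\big)=O\big(L/q+Kw+\sqrt KwL\big).$$
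The maximum number of views depends only on $K,r,q,\varepsilon$. Since $Kw=\Psi/q^2$, Lemma 3.2 gives the upper bound.

**Lower bound.** Use the masked crowd with a single group and $h=\min\{K,r\}$. Add the fictitious class $0$ to the group, with its own independent $\zeta_0$. The proof of (5) applies to this class without change. Since $m\le r$, it gives
$$\kappa(z;k,k')\le Cq^2\frac uK\min\Big\{1,\frac rK\Big\}=O\Big(\frac{q^2}\Psi\cdot\frac{Ku}r\Big). \tag{9}$$
Orient the crowd as before, giving the replacement workers a uniform row $0$. By (6), this adds at most $q^2/\Psi$ to the bound.

For partners we have $u\le r$, so Lemma 3.3(a) gives $\gamma_{\rm ad}\ge c\Psi L/(Kq^2)$.

For the pair $(0,k)$, the count $u$ is the number of occurrences of $k$ in $z$. Its average over $k$ is at most $r/K$, however the batch was chosen. By (9) and Lemma 3.3(b), $\gamma_{\rm ad}\ge c\Psi/q^2$. These two bounds and (3) prove the lower bound.

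The final assertion is immediate in its first two cases. In the third, $r\ge K^{3/2}/q$ implies $\Psi/(q^2\sqrt K)\le2/q$. ∎

### 3.3 Proof of Lemma 3.1

Condition on $\pi$, and put $y_a=\pi_{ka}+\pi_{k'a}$ and $d_a=\pi_{ka}-\pi_{k'a}$. Answers with $y_a=0$ can be ignored.

Given that the target receives answer $a$, the count $Z=N_k+N_{k'}$ is $\mathrm{Bin}(g,y_a/|S|)$ under either label. Given also $Z\ge1$, the score $f$ is an average of $Z$ independent signs with mean $d_a/y_a$. Let $\omega_a=\mathbb P(Z\ge1)$ and $v_a=\mathbb E[Z^{-1};Z\ge1]$. Then
$$\mathbb E[f\mid\pi,a]=\omega_a\frac{d_a}{y_a},\qquad \mathbb E[f^2\mid\pi,a]\le\omega_a\frac{d_a^2}{y_a^2}+v_a .$$
Summing these with weights $d_a$ and $y_a$ respectively gives
$$\mu=\mathbb E\sum_a\omega_a\frac{d_a^2}{y_a},\qquad V\le\mu+\mathbb E\sum_ay_av_a .$$

We have $\omega_a\ge1-e^{-sy_a}\ge sy_a/(1+sy_a)$ and $\sum_ay_a=2$. By Cauchy–Schwarz,
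$$\mu\ge\mathbb E\sum_a\frac{d_a^2}{y_a+1/s}\ge\frac{\mathbb E(\sum_a|d_a|)^2}{2+K/s}\ge\frac{4q}{2+K/s}.$$

Next, $v_a\le\omega_a\le\min\{1,sy_a\}$, and $v_a\le2\,\mathbb E(Z+1)^{-1}\le2/(sy_a)$. Hence
$$\sum_ay_av_a\le v:=\min\{2,\,4s,\,2K/s\}.$$
If $s\ge K$, then $v(2+K/s)^2\le18K/s$. If $s\le K$, then $v\le6s/(1+s)$ gives $v(2+K/s)^2\le54K^2/(s(1+s))$. In both cases the product is at most $54\varphi(s)$. Therefore
$$\frac V{\mu^2}\le\frac1\mu+\frac v{\mu^2}\le\frac{2+K/s}{4q}+\frac{54\varphi(s)}{16q^2}<\frac1q+\frac{4\varphi(s)}{q^2}.\qquad∎$$

### 3.4 Proof of Lemma 3.2

All limits are as $n\to\infty$ with the other parameters fixed.

By Hoeffding's inequality, with probability at least $1-2Kb\exp(-b^{1/3}/2)$, the empirical answer distribution of every anchor $i$ is within $b^{-1/3}/2$ of $\bar\pi_{t_i}$ in each coordinate. With probability $1-o(1)$, each class contains $(1/K+o(1))b$ anchors.

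The rows of $\bar\pi$ are distinct, since transposing two equal rows would violate orientation. So, on the two events above and for large $n$, the components are exactly the classes. The strict inequalities defining orientation then make the matching name them correctly.

Condition on these events and on the labels. The labels of the $g$ anchors in an $S$-batch are within $o(1)$ in total variation of independent uniform labels on $S$. Each batch uses a fresh worker and a fresh draw of anchors. Therefore, given all earlier steps, an $S$-view of a task with label $j$ has law within $o(1)$ of $P_{S,j}$. This law does not depend on the other targets in the batch.

There are finitely many sets $S$ and finitely many possible views. The law of large numbers gives $\hat P\to P$ in probability.

The label of a target is uniform and independent of the calibration, and its rule uses a bounded number of views. Its run can therefore be coupled with the ideal experiment for $\hat P$ so that the two differ with probability $o(1)$. Its error is at most $\varepsilon/2+o(1)$, and it uses at most $\Lambda+o(1)$ views in expectation.

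In a full batch, a view costs $r/(r-g)\le2$ answers. There are at most $2^K$ incomplete batches in each of a bounded number of steps. Anchor labeling and calibration cost at most $(1+2^Kr)b^2=o(n)$ answers. Finally, the anchors are an $o(1)$ fraction of the tasks. ∎

### 3.5 Proof of Lemma 3.3

Choose a task $i$ uniformly. Let $Q_k$ be the joint law of $i$, the other labels, the scheme's randomness and the transcript, when $t_i=k$. The scheme chooses its next batch by the same rule under every $Q_k$. The chain rule therefore gives
$$D(Q_k\|Q_{k'})=\mathbb E_{Q_k}\sum_{\text{batches }B\ni i}\kappa(z_B;k,k'), \tag{10}$$
where $z_B$ lists the other labels in $B$. For transcripts of unbounded length, apply the chain rule to finite prefixes and take monotone limits.

We use two standard inequalities [16, Lemmas 2.5 and 2.6]. For any laws $Q,Q'$ and event $E$,
$$D(Q\|Q')\ge2\,d_{\rm TV}(Q,Q')^2,\qquad Q(E^c)+Q'(E)\ge\tfrac12e^{-D(Q\|Q')}. \tag{11}$$

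(a) Draw $k$ uniformly among the classes with a partner $k'$. Let $Q$ be the law of $k$ together with a sample from $Q_k$, and $Q'$ the law of $k$ together with a sample from $Q_{k'}$.

Classes with partners have total probability at least $2/3$. So for $E=\{\hat t_i=k\}$, both $Q(E^c)$ and $Q'(E)$ are at most $3\varepsilon/2$. For the same reason, under $Q$ task $i$ is assigned at most $3\gamma/2$ times in expectation.

By (10), $D(Q\|Q')\le3\gamma\kappa_*/2$. In a non-adaptive scheme each $z_B$ is uniform given the allocation, so the averaged hypothesis suffices. Now (11) gives
$$\tfrac32\gamma\kappa_*\ge\log\frac1{6\varepsilon}\ge\frac L3,$$
where the last step uses $\varepsilon\le1/16$.

(b) Halt the scheme, with no output, if it is about to assign task $i$ more than $8\gamma$ times. Use the laws $Q_k$ of this modified scheme. Let $E_k$ be the event that it outputs $\hat t_i=k$. By Markov's inequality,
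$$\frac1K\sum_kQ_k(E_k)\ge1-\varepsilon-\frac18\ge\frac34 .$$
The events $E_k$ are disjoint, so $K^{-1}\sum_kQ_0(E_k)\le1/2$. The average of $d_{\rm TV}(Q_0,Q_k)$ is thus at least $1/4$. By (11) and Jensen's inequality, the average of $D(Q_0\|Q_k)$ is at least $1/8$.

In (10), all these divergences are expectations under the same law $Q_0$. Their average is therefore at most $8\gamma\kappa_*$. ∎

### 3.6 Proof of Lemma 3.4

**Quality.** For any two classes, the difference of their masks has mean zero and is independent of the $\zeta$'s. By Jensen's inequality, the quality is at least $0.81\,(\mathbb E\,d_{\rm TV}(\zeta_1,\zeta_2))^2$.

Suppose $q\le1/300$, so that $\beta\ge1$. A coordinate $X$ of $\zeta_1$ has the log-concave law $\mathrm{Beta}(\beta,(K-1)\beta)$, with variance
$$\sigma^2=\frac{K-1}{K^2(K\beta+1)}\ge\frac1{3\beta K^2}.$$
A log-concave density with variance $\sigma^2$ is bounded by $1/\sigma$ [14, Lemma 5.5]. Hence $\mathbb E|X-x|\ge\sigma/4$ for every $x$, and $\mathbb E\,d_{\rm TV}(\zeta_1,\zeta_2)\ge K\sigma/8$. The quality is at least $0.81/(192\beta)\ge1.2q$.

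Otherwise $\beta=1/100$ and $K\ge50$. Log-convexity of $\Gamma$ gives $\Gamma(x+\frac12)/\Gamma(x)\le2x$ and $\Gamma(x+\frac12)/\Gamma(x)\ge x/\sqrt{x+1/2}$ for $x>0$. Using $\min\{x,y\}\le\sqrt{xy}$, we get
$$1-\mathbb E\,d_{\rm TV}(\zeta_1,\zeta_2)\le K(\mathbb E\sqrt X)^2=K\left(\frac{\Gamma(\beta+\frac12)\Gamma(K\beta)}{\Gamma(\beta)\Gamma(K\beta+\frac12)}\right)^2\le4\beta+\frac2K\le0.08.$$
The quality is at least $0.81\cdot0.92^2>0.6\ge1.2q$.

**Posterior means.** Attach to each answer a hidden coin recording whether it came from the mask or from $\zeta$. Let $\eta$ be the mask of the group of $k$ and $k'$. Let $H_a$ count the answers $a$ drawn from $\eta$, and let $W_{ja}$ count those drawn from $\zeta_j$. Write $H$ and $W_j$ for their sums over $a$. Then $H\le m$ and $W_k+W_{k'}\le u$. Given $Y$ and the coins, the posterior means of $\eta_a$ and $\zeta_{ja}$ are
$$\frac{h/K+H_a}{h+H}\qquad\text{and}\qquad\rho_j(a):=\frac{\beta+W_{ja}}{K\beta+W_j}. \tag{12}$$

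**The first bound.** The mask contributes equally to $\nu_k$ and $\nu_{k'}$. Joint convexity of divergence therefore gives $\kappa\le\mathbb E\,D(\rho_k\|\rho_{k'})$.

Condition on the coins. Then $\rho_k$ and $\rho_{k'}$ are independent, and each has mean $p=(1/K,\dots,1/K)$. It follows that
$$\mathbb E\,D(\rho_k\|\rho_{k'})=\mathbb E\,D(\rho_k\|p)+\mathbb E\,D(p\|\rho_{k'}).$$
The Dirichlet-multinomial variance formula gives
$$\mathbb E\|\rho_j-p\|_2^2=\frac{W_j(1-1/K)}{(K\beta+1)(K\beta+W_j)}.$$
All entries of $\rho_j$ and $p$ are at least $\beta/(K\beta+W_j)$. Since $D\le\chi^2$, the expected divergence between them, in either direction, is at most $W_j/(K\beta^2)$. Hence $\kappa\le u/(K\beta^2)=O(q^2u/K)$.

**The second bound.** Put $A=1+m/h$. Let $x_a$ be the number of the $u$ tasks with label $k$ or $k'$ that received answer $a$. By (12), for every $a$,
$$|\nu_k(a)-\nu_{k'}(a)|\le\frac{x_a+u/K}{K\beta},\qquad \nu_{k'}(a)\ge\frac1{10KA}. \tag{13}$$

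The key step improves the second inequality at the answers that have already appeared. Suppose $x_a\ge1$, and take one of these $x_a$ tasks. Condition on the coins and answers of all other tasks. By (12), the probability that this task uses the mask and receives answer $a$ is at least $1/(10KA)$. The probability that it uses $\zeta$ and receives answer $a$ is at most
$$0.9\,\frac{\beta+x_a-1}{K\beta}\le\frac{90x_a}K .$$
So, given $Y$ and any values of the other coins, this task used the mask with probability at least $1/(901Ax_a)$. Summing over the $x_a$ tasks gives $\mathbb E[H_a\mid Y]\ge1/(901A)$. By (12) again,
$$\nu_{k'}(a)\ge\frac{\mathbb E[H_a\mid Y]}{10hA}\ge\frac c{hA^2}\qquad\text{whenever }x_a\ge1. \tag{14}$$

Combining (13), (14) and $D\le\chi^2$, we obtain
$$D(\nu_k\|\nu_{k'})\le\frac2{K^2\beta^2}\sum_a\frac{x_a^2+u^2/K^2}{\nu_{k'}(a)}\le\frac C{K^2\beta^2}\Big(hA^2\sum_ax_a^2+u^2A\Big).$$

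Two of the $u$ tasks receive the same answer with probability at most
$$\mathbb E\|\pi_k\|_2^2\le\max\{\mathbb E\|\eta\|_2^2,\ \mathbb E\|\zeta_k\|_2^2\}=\max\Big\{\frac{h/K+1}{h+1},\frac{\beta+1}{K\beta+1}\Big\}\le\frac{101}h .$$
Since $u\le m\le hA$, we have $\mathbb E\sum_ax_a^2\le u+101u^2/h\le101uA$ and $u^2A\le uhA^2$. Therefore $\kappa=O(q^2uhA^3/K^2)$, which completes the proof of (5). ∎

### 3.7 Proof of Proposition 2.3

(a) Give every worker the rows
$$\pi_1=\pi_2=(\tfrac12,\tfrac12,0),\qquad\pi_3=(0,0,1).$$
Then $p_1^+=3/4$, $p_1^-=1/2$ and $p_2^+=p_2^-=1$, so $q_{\rm thr}=1/16$. Changing a label from $1$ to $2$ does not change the law of the answers. Every scheme therefore errs with probability at least $\frac23\cdot\frac12$.

(b) Independently for each pair of partners $k,k'$, draw $\xi_k$ and $\xi_{k'}$ as in (4), with a common mask. Draw them on the $K-2\ge50$ answers outside the pair, with $100q$ in place of $q$ and with $h=\min\{K-2,1+r/K\}$. With $\tau=q^2/K^4$ and $e_k$ the $k$-th unit vector, set
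$$\pi_k=(0.45+\tau)e_k+(0.45-\tau)e_{k'}+0.1\,\xi_k ,$$
and symmetrically for $k'$. A class without a partner is always answered correctly. The assertion about each worker's accuracy is immediate.

The proof of Lemma 3.4 uses $K$ only as the number of possible answers, so it applies to the $\xi$'s. Partners therefore have mean squared distance at least $0.01\cdot100q=q$. Any other two rows have distance at least $0.8$. So the quality is at least $q$.

The quantity $p_k^++p_k^--1$ is affine in $\pi$ and always at least $-1$. Consider the component of weight $0.9$ that answers within the true pair. For this component the quantity equals $1$ when threshold $k$ splits no pair. Otherwise it is at least
$$1-\frac1{2k}-\frac1{2(K-k)}\ge\frac13 .$$
Thus every worker has $p_k^++p_k^--1\ge0.3-0.1$, and $q_{\rm thr}\ge1/25$.

Finally, answers inside the true pair reveal nothing about the $\xi$'s, and they contribute $O(\tau^2)$ to $\kappa(z;k,k')$. The remaining answers obey (5) with $K-2$ in place of $K$, because its right side increases with $u$ and $m$. The averaging in Section 3.1 again gives $\mathbb E_z\kappa=O(q^2/\Phi)$. Lemma 3.3(a) completes the proof. ∎

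## 4. CONCLUSIONS

We determined the minimax redundancy of non-adaptive multi-class crowdsourcing, up to absolute constants, in terms of the number of classes, the workload, the crowd quality and the target error. We did the same for adaptive systems down to errors exponentially small in $\sqrt K$. The polynomial dependence on $K$ comes entirely from seeing each worker too briefly. It disappears at workload $K^2/q$, and adaptivity can reduce it greatly at shorter workloads.

Several questions remain. When $L\gg\sqrt K$ and $r\ll K^{3/2}/q$, we do not know the optimal coefficient of $L$ for adaptive schemes. Our allocation concentrates many answers on a few anchors, and it is open whether an efficient algorithm attains Theorem 2.1 on random regular graphs. We have also not treated unequal class frequencies or colluding workers.

## 5. REFERENCES

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, S. Pan, and A. Suresh. Competitive classification and closeness testing. In *COLT*, 2012.

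[2] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *J. ACM*, 60(1), 2013.

[3] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30(3), 1959.

[4] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *J. Roy. Statist. Soc. C*, 28(1), 1979.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

[6] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

[7] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[8] A. Ghosh, S. Kale, and P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. In *ACM EC*, 2011.

[9] D. Huang and S. Meyn. Classification with high-dimensional sparse samples. In *IEEE ISIT*, 2012.

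[10] D. R. Karger, S. Oh, and D. Shah. Efficient crowdsourcing for multi-class labeling. In *ACM SIGMETRICS*, 2013.

[11] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62(1), 2014.

[12] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. In *NIPS*, 2016.

[13] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory Ser. A*, 73(2), 1996.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[15] J. Ok, S. Oh, J. Shin, and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *J. Mach. Learn. Res.*, 17, 2016.
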